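\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{namedinner}{\namedtext}
\newenvironment{named}[1]{\def\namedtext{#1}\namedinner}{\endnamedinner}
\theoremstyle{remark}
\newtheorem{remark}[corollary]{Remark}
\newcommand{\Ot}{\tilde O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Multi}{\textsc{MultiwayCut}}

\title{Multiway Cut in Planar Networks Takes $\tilde\Theta(D^q)$ CONGEST Rounds\\
for Fixed $q\ge3$ and $D\le n^{1/(q+1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

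\begin{document}
\maketitle

\begin{abstract}
A minimum $st$-cut of an undirected planar network of hop diameter $D$ can be found in $\Ot(D^2)$
rounds of the CONGEST model, and a recent preprint~\cite{S26} lowers this to $\Ot(D)$, given a
hypothesis on distance labels. We show that this improvement stops at two terminals. For every fixed
$q\ge3$, the exact value of a minimum multiway cut with $q$ terminals needs
$\Omega(\min\{D^q,n^{q/(q+1)}\}/\log^2n)$ rounds on planar networks with $n$ vertices and integer
capacities of polynomial size, also with randomization. So a third terminal raises the cost to
$\tilde\Omega(D^3)$ whenever $D\le n^{1/4}$. We also give an algorithm that finds a minimum multiway
cut in $\Ot(D^q)$ rounds for every fixed $q\ge2$. It is deterministic given a planar embedding, and it
uses the free local computation of the model. Hence the round complexity is $\tilde\Theta(D^q)$ for
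every fixed $q\ge3$ and all $D\le n^{1/(q+1)}$. The lower bound rests on a planar gadget of hop diameter
$O(k)$ that stores $k^q$ bits in its cut values, up to an error term that its mirror image cancels.
Neither bound uses the hypothesis on labels.
\end{abstract}

\section{Introduction}

\subsection{Cuts with several terminals in planar networks}

A CONGEST algorithm runs on the graph that it examines. In one round, $O(\log n)$ bits can cross each
edge in each direction, and only rounds are counted. Global problems need about $D$ rounds at least,
where $D$ is the hop diameter. On planar networks one hopes for bounds of the form $\Ot(D^c)$, and the
question for a given problem is then the least possible exponent~$c$.

We answer this question for \emph{multiway cut}. The network is undirected, its edges have
capacities, and $q$ of its vertices are \emph{terminals}. A multiway cut is a set of edges whose removal
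leaves no two terminals connected, and we want one of least capacity. For $q=2$ this is a minimum
$st$-cut. For $q=3$ the problem is NP-hard on general graphs, but on planar graphs it is polynomial for
every fixed $q$~\cite{DJPSY94}. There it takes $2^{O(q)}n^{O(\sqrt q)}$ sequential time~\cite{KM12},
and the order of this exponent is optimal under the Exponential Time Hypothesis~\cite{M12}.

\subsection{Previous work on planar networks}

The bounded diameter decomposition of~\cite{LP19} gave exact shortest paths in $\Ot(D^2)$ rounds, and
the same bound was reached for maximum $st$-flow and minimum $st$-cut in~\cite{ADPW25}, both with high
probability. In~\cite{S26} a factor $D$ is removed for shortest paths with nonnegative weights and for
undirected minimum $st$-cut. These results assume the Label Hypothesis of that paper, which is modelled
on~\cite{LTY26}. A bound of $\Ot(D)$ for directed maximum flow, again from assumed results on labels, is
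announced in~\cite[Sec.~11.1.2]{S26b}.

The Minimum Cut Theorem of~\cite{S26} follows the method of~\cite{R83}. A minimum $st$-cut is a cycle in
the dual, the candidate cycles can be chosen not to cross, and so a divide and conquer handles all of
them on $O(\log n)$ levels. With three terminals the dual of an optimal cut is hardly more complicated
than a cycle: it has at most two nodes of degree above two. It is natural to ask whether the theorem
extends to this case.

We know of no earlier distributed bound for planar multiway cut with $q\ge3$, beyond $\Omega(D)$ and
the $O(n)$ rounds that suffice to collect the network. The closest lower bound is that
of~\cite{ACK20}: the weighted diameter of a planar network needs $\Omega(n/\log n)$ rounds already for
constant $D$. That problem has no finite exponent at all.

\subsection{Results}

Table~\ref{tab:results} lists our bounds. Throughout, $q$ is fixed, and hidden constants and
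polylogarithmic factors may depend on it.

\begin{table}[ht]\centering\small
\begin{tabular}{llll}
\toprule
Terminals & Restriction & Rounds & Previous\\
\midrule
$q\ge3$ & & $\Omega(\min\{D^q,n^{q/(q+1)}\}/\log^2n)$ & $\Omega(D)$\\
$q\ge3$ & unit capacities, $n\ge D^{13(q+1)}$ & $\Omega(D^q/\log^2n)$ & $\Omega(D)$\\
$q\ge2$ & embedding given & $O(D^q\log^{q+1}n)$ & $O(n)$ for $q\ge3$\\
\bottomrule
\end{tabular}
\caption{Exact multiway cut in planar networks: the Lower Bound Theorem, Corollary~\ref{cor:unit} and
the Multiway Cut Theorem. The lower bounds hold for randomized algorithms. The algorithm is
deterministic, and we claim no polynomial bound on its local computation.}
\label{tab:results}
\end{table}

For $q=2$ the general bound $\Ot(D^q)$ is the one that~\cite{S26} improves by a factor $D$. For every
$q\ge3$ and $D\le n^{1/(q+1)}$ it can be improved by polylogarithmic factors only. Given the Label
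Hypothesis, the optimal exponents for $q=2,3,4,5,\dots$ are therefore
\[
  1,\ 3,\ 4,\ 5,\ \dots,
\]
and all entries but the first are unconditional. In particular the square root in the sequential
exponent has no distributed counterpart, since no algorithm takes
$f(q)\,D^{o(q)}\,\mathrm{polylog}(n)$ rounds. In terms of $n$, three terminals need
$\tilde\Omega(n^{3/4})$ rounds on planar networks of hop diameter at most $n^{1/4}$.

\subsection{How the proofs fit together}

\paragraph{The lower bound.} Alice and Bob each hold a planar disc, and $qk$ long paths join the
boundaries of the two discs. An optimal cut passes between these paths at $q$ places, described by a
vector $x\in\{0,\dots,k-1\}^q$. We would like Alice's disc to charge an arbitrary bit $a(x)$ for this
choice, and Bob's disc a bit $b(x)$, while both have hop diameter $O(k)$. Our disc is a grid with $O(k)$
rows and one column for every vector. The cut picks a column, and the grid tests the $q$ coordinates of
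that column against $x$. For $q-1$ coordinates the test leaves no trace in the cost. The test of the
last one adds a term proportional to $x_0x_{q-1}$, which is much larger than $a(x)$.

The main idea is to give Bob the mirror image of this disc. His unwanted term then involves $x_0$ and
$x_1$. For $q\ge3$, each player can subtract the unwanted term of the other, since it depends only on
coordinates that this player tests without a trace. What remains is set disjointness on $k^q$ bits.

Several ingredients are known. Long paths with a thin shortcut, and their simulation by two players,
are from~\cite{PR00,DHK12}. Weighted grids that store a matrix appear in~\cite{GPPR04,AD16}, and
in~\cite{AD16} such a grid is joined to a mirrored one. Grid gadgets in which a multiway cut selects an
entry of a table are the basis of~\cite{M12}. What we add is a table with $q$ indices in a grid whose
width is the range of one index, and the cancellation that makes it usable.

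\paragraph{The algorithm.} We use a recursive decomposition whose pieces have $\Ot(D)$ boundary faces.
It is a variant of the decomposition of~\cite{LP19}, and we prove it from scratch because we need a
bounded number of children and boundaries that consist of faces. The dual of an optimal cut has at most
$2q-4$ branch points~\cite{DJPSY94}. So at some piece, the outside and each child contain at most $q-2$
of them. In each of these regions the cut falls into connected fragments with at most $q$ ends, and a
table of $\Ot(D^q)$ entries describes the cheapest such fragments. Cutting the dual of a solution into
trees is also the plan of~\cite{C17}, and the signatures by which we certify separation are a version
over $\Z_q$ of the homology signatures of~\cite{EN11}.

\subsection{Verification and status}

The proofs use the lower bound for set disjointness and textbook facts on plane graphs, as stated in
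Section~\ref{sec:prelim}. They use no result of~\cite{S26} or~\cite{LTY26}. They are on paper, and we
have neither formalized nor numerically tested them.

Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} gives the algorithm, and
Section~\ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.} The network $G=(V,E)$ is simple, connected and planar, with $n\ge3$ vertices and $m$
edges. Capacities $c(e)$ are integers in $\{0,\dots,n^{O(1)}\}$, and $c(S)$ is the total capacity of an
edge set $S$. A vertex knows its identifier, its edges with their capacities, and their cyclic order in
a fixed planar embedding, its \emph{rotation}. An embedding can be found in $\Ot(D)$
rounds~\cite{GH16}. The terminals are $t_0,\dots,t_{q-1}$, and each knows its index. We write
$[k]:=\{0,\dots,k-1\}$.

\paragraph{Colourings.} A \emph{colouring} is a map $\chi:V\to\Z_q$ with $\chi(t_i)=i$ for all $i$. It
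\emph{cuts} the edges whose ends have different colours, and its \emph{cost} is their capacity. These
edges form a multiway cut. Conversely, after a multiway cut is removed, every component can take the
colour of its terminal, or any colour if it has none. So the least cost of a colouring is the value
$\lambda$ of a minimum multiway cut.

\paragraph{Plane graphs.} An edge $uv$ has the two \emph{darts} $u\to v$ and $v\to u$, which $\rev$
exchanges. Let $\sigma(d)$ be the dart after $d$ in the rotation at its tail. The faces are the cycles of
the permutation $\phi(d):=\sigma(\rev d)$, and there are $m-n+2$ of them. Besides Euler's formula we use
two facts about a connected plane graph.
\begin{enumerate}[(F1)]
\item Let $y$ map darts to $\Z_q$, with $y(\rev d)=-y(d)$. Then $y$ sums to zero on every face if and
  only if $y(u\to v)=\chi(v)-\chi(u)$ for some $\chi:V\to\Z_q$.
\item For $C\subseteq E$, the duals of the edges of $C$ divide the sphere into as many regions as $G-C$
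  has components.
\end{enumerate}

\paragraph{Set disjointness.} Alice holds $a\in\{0,1\}^N$ and Bob holds $b\in\{0,1\}^N$. Every protocol
that decides, with shared randomness and error probability at most $1/3$, whether $a(x)=b(x)=0$ for some
index $x$ exchanges $\Omega(N)$ bits in the worst case~\cite{KS92,R92}.

\section{The lower bound}\label{sec:lower}

\begin{named}{Lower Bound Theorem}
Fix $q\ge3$, and let $D\ge8q$ and $n\ge q\,2^{q+3}$. Suppose that an algorithm lets $t_0$ output the
value of a minimum multiway cut, with probability at least $2/3$, on every planar network with $n$
vertices, hop diameter at most $D$, $q$ terminals and capacities in $\{0,\dots,n^{10}\}$. Then it takes
\[
  \Omega\bigl(\min\{D^q,\,n^{q/(q+1)}\}/\log^2n\bigr)
\]
rounds in the worst case. This holds even if the vertices share random bits and know the whole graph,
its embedding and the terminals.
\end{named}

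In this section $k\ge2$ is an integer, $N:=k^q$ and $M:=16qkN^2$.

\subsection{The disc}

The \emph{ring} is a cycle $v_0,\dots,v_{qk-1}$ with edges $e_r=v_rv_{r+1}$, indices modulo $qk$, and
with terminals $t_i:=v_{ik}$. \emph{Band} $i$ is its path from $t_i$ to $t_{i+1}$, with the edges
$e_{ik},\dots,e_{ik+k-1}$. A colouring cuts at least one edge of every band. It is \emph{regular} if it
cuts exactly one. In that case it has \emph{type} $x\in[k]^q$ if the cut edges are $e_{ik+x_i}$,
$i\in[q]$. The type determines the colours on the ring: for $s\in[k]$, the vertex $v_{ik+s}$ has colour
$i$ if $s\le x_i$ and colour $i+1$ otherwise. Define the \emph{mirror image} $\bar x$ and the
\emph{tilt} $\tau(x)$ by
\[
  \bar x_i:=k-1-x_{-i\bmod q},\qquad \tau(x):=2k\,x_0\,x_{q-1}.
\]
Then $\bar{\bar x}=x$, and
\begin{equation}\label{eq:tilt}
  \tau(\bar x)=2k\,(k-1-x_0)(k-1-x_1).
\end{equation}

\begin{named}{Disc Lemma}
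Let $q\ge3$. There are an integer $K$ and a plane graph $\Gamma$ with at most $qkN$ vertices, in which
the ring bounds the outer face and every vertex is within $(q-1)k$ hops of $t_0$, with the following
property. For every $a:[k]^q\to\{0,1\}$ there are positive integer capacities $c_a$ on $\Gamma$, of
total less than $M^5/2$, such that:
\begin{enumerate}[(a)]
\item for every $x$, the least cost of a colouring of type $x$ is $K+a(x)+\tau(x)-\tau(\bar x)$;
\item every colouring that is not regular costs more than $K+1$.
\end{enumerate}
\end{named}

\begin{figure}[ht]\centering
\begin{tikzpicture}[x=0.8cm,y=0.45cm,font=\small]
  \fill[black!8] (0,1.5) rectangle (5.5,-1.5);
  \fill[black!20] (0,-1.5) rectangle (5.5,-4.5);
  \foreach \r in {0,...,5} \draw[black!45] (0,-\r)--(9,-\r);
  \foreach \j in {1,...,8} \draw[black!45] (\j,0)--(\j,-6);
  \draw (0,2)-|(6,0); \draw (0,1)-|(3,0);
  \draw[thick] (0,3)--(0,-6);
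  \draw[line width=2.2pt] (0,3)--(9,3)--(9,-6)--(0,-6);
  \foreach \r in {-2,...,5} \fill (0,-1*\r) circle (1.6pt);
  \draw[red!75!black,thick,dashed] (-0.3,1.5)--(5.5,1.5)--(5.5,-4.5)--(-0.3,-4.5);
  \draw[red!75!black,thick,dashed] (-0.3,-1.5)--(5.5,-1.5);
  \node[left] at (0,0) {$t_1$}; \node[left] at (0,-3) {$t_2$};
  \node[right] at (9,-1.5) {$t_0$};
  \node[left] at (-0.3,1.5) {$x_0$}; \node[left] at (-0.3,-1.5) {$x_1$};
  \node[left] at (-0.3,-4.5) {$x_2$}; \node[below] at (5.5,-6) {$j$};
\end{tikzpicture}
\caption{The disc for $q=k=3$, with fewer columns than it really has. The heavy line is contracted to
$t_0$, which closes the left side to the ring. Two ties join band $0$ to the top row. The dashed curve
is a cut of type $x$ that picks column $j$.}
\label{fig:disc}
\end{figure}

\begin{proof}
\emph{The graph.} We add three kinds of edges to the ring (Figure~\ref{fig:disc}).
\begin{itemize}
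\item For $k\le r<qk$, \emph{row} $r$ is a path $u_{r,0},\dots,u_{r,N}$ with $u_{r,0}=v_r$,
  $u_{r,N}=t_0$ and new inner vertices. Its \emph{row edge} $(r,j)$ is $u_{r,j}u_{r,j+1}$, for $j\in[N]$.
\item For $k\le r<qk$ and $0<j<N$, the \emph{rung} $(r,j)$ is $u_{r,j}u_{r+1,j}$, where
  $u_{qk,j}:=t_0$.
\item For $0<s<k$, a \emph{tie} joins $v_s$ to $u_{k,\,(k-s)k^{q-1}}$.
\end{itemize}
Rows and rungs form a grid with two sides contracted to $t_0$, and the ties are nested in the face
between band $0$ and row $k$. So $\Gamma$ is plane and bounded by the ring. It has at most $qkN$ vertices
and $2qkN$ edges, and every vertex reaches $t_0$ within $(q-1)k$ hops, along rungs or along the ring.
The row edge and the rung $(qk-1,N-1)$ are parallel. We merge them at the end and add their capacities.

\emph{Columns.} For $j\in[N]$ define $z=z(j)\in[k]^q$ by requiring that the digits of $j$ in base $k$,
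from the most significant one, are
\[
  k-1-z_0,\quad z_{q-1},\quad z_1,\ \dots,\ z_{q-2}.
\]
This is a bijection, and the function
$g(j):=2\lfloor j/k^{q-2}\rfloor=2k(k-1-z_0)+2z_{q-1}$ is nondecreasing in $j$.

\emph{Capacities.} Let $\ell:=(q-1)k$, so that row $\ell$ starts at $t_{q-1}$. We define three families
of numbers, which are $0$ in all cases not listed.
\begin{itemize}
\item $\kappa_k:=1$, $\kappa_{ik}:=2$ for $2\le i\le q-2$, and $\kappa_\ell:=3$.
\item $w_r(j):=1$ if $r=ik+s$ with $1\le i\le q-2$, $s\in[k]$ and $z_i(j)\ne s$.
\item $h_k(j):=z_{q-1}^2+a(z)-\tau(\bar z)$ with $z=z(j)$, and $h_r(j):=-g(j)$ for $r>\ell$.
\end{itemize}
The capacity of an edge is $c_a:=\sum_{i=0}^4M^ic_i$, with the following five \emph{layers}.
\begin{center}\small
\begin{tabular}{lccccc}
\toprule
Edge & $c_4$ & $c_3$ & $c_2$ & $c_1$ & $c_0$\\
\midrule
ring edge $e_r$, $r<\ell$ & $1$ & $0$ & $0$ & $w_r(0)$ & $0$\\
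ring edge $e_{\ell+s}$, $s\in[k]$ & $1$ & $-s$ & $0$ & $0$ & $s^2+2k(k-1)s$\\
tie & $0$ & $1$ & $0$ & $0$ & $0$\\
row edge $(r,j)$ & $0$ & $1$ & $-\kappa_r\,j$ & $0$ & $h_r(j)$\\
rung $(r,j)$ & $0$ & $0$ & $2$ & $w_r(j)-w_r(j-1)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Since $N\ge k^3$, every entry has absolute value at most $3N$. The first nonzero entry of every line is
positive. So $0<c_a<2M^4$, and the total is less than $4qkNM^4<M^5/2$. In each layer, the cost of a
colouring has absolute value at most $6qkN^2<M/2$. Hence costs compare as their vectors of five layer
costs do lexicographically, and we can minimize one layer after the other. Set
\[
  K:=qM^4+\bigl((q-2)k+1\bigr)M^3 .
\]

\emph{Layer 4.} This layer counts the cut ring edges. It costs $q$ for a regular colouring and at least
$q+1$ for any other, which proves~(b). From now on we consider colourings of a fixed type $x$.

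\emph{Layer 3.} Let $\rho:=\ell+x_{q-1}$. The rows $k,\dots,\rho$ start with a nonzero colour, the
later rows start with colour $0$, and all rows end with colour $0$. So at least
$\rho-k+1=(q-2)k+1+x_{q-1}$ row edges are cut, and the ring contributes $-x_{q-1}$. The layer therefore
costs at least $(q-2)k+1$. Equality holds exactly when each row $r\le\rho$ has one cut edge $(r,j_r)$,
and no other row edge and no tie is cut. Then, for $r\le\rho$ and $j\le j_r$, the vertex $u_{r,j}$ has
the colour of $v_r$, and all other vertices of the rows have colour $0$.

Both ends of a tie have colours in $\{0,1\}$. The end $v_s$ has colour $0$ exactly when $s\le x_0$. The
other end has colour $0$ exactly when $(k-s)k^{q-1}>j_k$, that is, when $s\le z_0(j_k)$. So the
colourings that remain correspond to the sequences $j_k,\dots,j_\rho\in[N]$ with
\begin{equation}\label{eq:first}
  z_0(j_k)=x_0 .
\end{equation}

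\emph{Layer 2.} Put $j_{\rho+1}:=0$. For $k\le r\le\rho$, the number of cut rungs $(r,\cdot)$ is
$|j_r-j_{r+1}|$ if $e_r$ is not cut, and $|j_r-j_{r+1}|+\min(j_r,j_{r+1})$ if it is. For $r>\rho$ no
rung is cut. For $1\le i\le q-2$ let
\[
  \delta_i:=\sum_{r=ik}^{ik+k-1}|j_r-j_{r+1}|,\qquad \mu_i:=\min(j_{ik+x_i},\,j_{ik+x_i+1}).
\]
By the choice of the $\kappa_r$, the layer costs
\[
  \sum_{i=1}^{q-2}\bigl(2\delta_i+2\mu_i-j_{ik}-j_{(i+1)k}\bigr)
  \;+\;2\Bigl(\sum_{r=\ell}^{\rho}|j_r-j_{r+1}|-j_\ell\Bigr).
\]
The sequence $j_{ik},\dots,j_{(i+1)k}$ takes the value $\mu_i$, so
$(j_{ik}-\mu_i)+(j_{(i+1)k}-\mu_i)\le\delta_i$. Hence the $i$th term of the first sum is at least
$\delta_i$, and it is $0$ if $\delta_i=0$. The last bracket is nonnegative since $j_{\rho+1}=0$, and it
is $0$ exactly when $j_\ell,\dots,j_\rho$ is nonincreasing. So the least cost is $0$, and it is attained
exactly when, for some $j$,
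\begin{equation}\label{eq:straight}
  j=j_k=\dots=j_\ell\ge j_{\ell+1}\ge\dots\ge j_\rho .
\end{equation}

\emph{Layer 1.} By~\eqref{eq:straight}, the only cut edges that can contribute are $e_r$ and the rungs
$(r,1),\dots,(r,j)$, for $r=ik+x_i$ with $1\le i\le q-2$. For each such $r$ their contributions
telescope to $w_r(j)$. So the layer counts the $i\in\{1,\dots,q-2\}$ with $z_i(j)\ne x_i$, and its least
cost is $0$. With~\eqref{eq:first}, the columns $j$ that remain are those for which $z=z(j)$ satisfies
\begin{equation}\label{eq:digits}
  z_i=x_i\qquad\text{for }0\le i\le q-2 .
\end{equation}

\emph{Layer 0.} This layer costs
\[
  x_{q-1}^2+2k(k-1)x_{q-1}+h_k(j)-\sum_{r=\ell+1}^{\rho}g(j_r).
\]
As $g$ is nondecreasing, the best choice allowed by~\eqref{eq:straight} is $j_r=j$ for all $r\le\rho$.
The last sum is then $x_{q-1}\,g(j)$, and the cost becomes
\[
  (z_{q-1}-x_{q-1})^2+a(z)+2k\,z_0\,x_{q-1}-\tau(\bar z).
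\]
By~\eqref{eq:digits} the third term is $\tau(x)$. Since $q\ge3$, \eqref{eq:digits} includes $i=0$ and
$i=1$, so~\eqref{eq:tilt} gives $\tau(\bar z)=\tau(\bar x)$. The first two terms add up to $a(x)$ if
$z_{q-1}=x_{q-1}$, and to at least $1\ge a(x)$ otherwise. So the least cost of this layer is
$a(x)+\tau(x)-\tau(\bar x)$, which proves~(a).
\end{proof}

\begin{remark}
The identity $\tau(\bar z)=\tau(\bar x)$ is the step that cannot be had with two terminals. For $q=2$,
the coordinate $z_1$ in~\eqref{eq:tilt} is the coordinate $z_{q-1}$ that~\eqref{eq:digits} leaves free.
\end{remark}

\subsection{The network}

Let $a,b:[k]^q\to\{0,1\}$, and let $L$ be the power of two with $N\le L<2N$. The network $G(a,b)$
consists of the following parts.
\begin{itemize}
\item \emph{Alice's disc} is $\Gamma$ with the capacities $c_a$. Its terminals are those of the network.
\item \emph{Bob's disc} is a copy of $\Gamma$, written with primes, with the capacities $c_{\bar b}$ for
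  $\bar b(x):=b(\bar x)$.
\item For $r\in[qk]$, \emph{wire} $r$ is a path $\langle r,0\rangle,\dots,\langle r,L\rangle$ from
  $\langle r,0\rangle=v_r$ to $\langle r,L\rangle=v'_{k-r}$. Its edges have capacity $M^5$.
\item For $0\le r\le qk-2$ and $0<p<L$, an edge of capacity $0$ joins $\langle r,p\rangle$ to
  $\langle r+1,p\rangle$.
\item For $i\ge1$ and every multiple $p$ of $2^i$ with $0\le p\le L-2^i$, a \emph{skip edge} of capacity
  $0$ joins $\langle0,p\rangle$ to $\langle0,p+2^i\rangle$.
\end{itemize}

\begin{named}{Mirror Lemma}
The network $G(a,b)$ is planar, has at most $4qkN$ vertices and hop diameter at most $4qk$, and its
minimum multiway cut has the value $2K+\min_x\bigl(a(x)+b(x)\bigr)$.
\end{named}

\begin{proof}
\emph{Shape.} The wires, the edges between them and the two rings form a subgraph of a cylindrical
grid, and the discs close its two ends. No edge joins inner vertices of the wires $qk-1$ and $0$, so all
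of wire $0$ lies on one face. The skip edges span dyadic intervals, which do not cross, and we draw them
in this face. There are at most $2qkN+qk(L-1)\le4qkN$ vertices.

Every vertex is within $qk$ hops of wire $0$; in Bob's disc we go to $t'_0$ and then along the ring to
$v'_k$. From $\langle0,p\rangle$, one hop clears the lowest nonzero bit of $p$, so $t_0$ is at most
$\log_2L\le qk$ hops away. Hence the hop diameter is at most $4qk$.

\emph{Value.} One wire edge costs more than both discs together, so an optimal colouring is constant on
every wire. In a colouring with this property, $t'_i$ has colour $1-i$. Renaming every colour $i$ as
$1-i$ in Bob's disc turns it into a colouring of that disc, of the same cost. The edge $e'_{ik+s}$ is
cut exactly when $e_{-ik+(k-1-s)}$ is. So either both discs are coloured irregularly, at a cost above
$2K+2$, or Alice's disc has a type $x$ and Bob's has the type $\bar x$. Every $x$ can occur, and given
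$x$ the interiors of the discs are coloured independently. By the Disc Lemma the least cost for $x$ is
\[
  \bigl(K+a(x)+\tau(x)-\tau(\bar x)\bigr)+\bigl(K+b(x)+\tau(\bar x)-\tau(x)\bigr)
  =2K+a(x)+b(x)\le2K+2.\qedhere
\]
\end{proof}

\subsection{From rounds to communication}

Give $\langle r,p\rangle$ the \emph{position} $p$, Alice's disc the position $0$, and Bob's disc the
position $L$. The next lemma is the argument of~\cite{PR00,DHK12}. It uses only two properties.
\begin{enumerate}[(S1)]
\item The vertices of position less than $L$, and their initial states, do not depend on $b$. Those of
  position greater than $0$ do not depend on $a$.
\item Only skip edges join positions that differ by more than $1$. So for every $p$, at most $\log_2L$
  edges join a position below $p$ to one above $p$.
\end{enumerate}

\begin{named}{Simulation Lemma}
If an algorithm takes $R\le L/2$ rounds on a network with $n$ vertices and the properties (S1) and (S2),
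then Alice, who knows $a$, can learn the output of $t_0$ by exchanging $O(R\log^2n)$ bits with Bob, who
knows $b$.
\end{named}

\begin{proof}
The players take all random bits of the algorithm from their shared randomness. We maintain that after
round $i$ Alice knows the states at all positions up to $L-1-i$, and Bob those at all positions from
$i+1$ on. For $i=0$ this is (S1). Let $i<R$. For round $i+1$, Alice needs the messages that arrive at
positions up to $L-2-i$. She computes those sent from positions up to $L-1-i$. The others come from
positions at least $L-i\ge i+1$, so Bob knows them, and by (S2) there are at most $\log_2L$ of them. He
sends them to her, and she serves him in the same way. After round $R$ she still knows position $0$.
\end{proof}

\begin{proof}[Proof of the Lower Bound Theorem]
Let $k:=\lfloor\min\{D/(4q),(n/(4q))^{1/(q+1)}\}\rfloor\ge2$. By the Mirror Lemma, $G(a,b)$ has at most
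$n$ vertices and hop diameter at most $D$. Its capacities are at most $M^5\le n^{10}$. We attach leaves
of position $0$ to $t_0$ until there are $n$ vertices. This changes neither $\lambda$ nor the bound on
the diameter. The graph and its embedding do not depend on $a$ and $b$.

We have $\lambda=2K$ exactly when $a(x)=b(x)=0$ for some $x$. So an algorithm with $R\le L/2$ rounds
solves set disjointness on $N$ bits with $O(R\log^2n)$ bits of communication. Hence $R>L/2\ge N/2$ or
$R=\Omega(N/\log^2n)$. Finally $N=k^q=\Omega(\min\{D^q,n^{q/(q+1)}\})$.
\end{proof}

The wires are useless for communication because they are long, and it does no harm to make them wide.
So the capacities can be removed.

\begin{corollary}\label{cor:unit}
Fix $q\ge3$, and let $D\ge18q$ and $n\ge D^{13(q+1)}$. Computing the value of a minimum multiway cut with
probability at least $2/3$ needs $\Omega(D^q/\log^2n)$ rounds on planar networks with $n$ vertices, hop
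diameter at most $D$ and all capacities equal to $1$.
\end{corollary}

\begin{proof}
Take $G(a,b)$ for $k:=\lfloor D/(9q)\rfloor$, and let $n_0:=4qkN\le D^{q+1}$. It has fewer than $3n_0$
edges and capacities at most $n_0^{10}$. Replace every edge of capacity $c>0$ by $3n_0c$ parallel paths
of two edges, keep every edge of capacity $0$, and give all edges capacity $1$. The new value $\lambda'$
satisfies $\lfloor\lambda'/(3n_0)\rfloor=\lambda$. At most $9n_0^{12}$ vertices were added. Each player
pads the own disc to exactly $10n_0^{12}$ vertices, with leaves at $t_0$ or $t'_0$ and identifiers from a
fixed range. There are now at most $30n_0^{12}\le n$ vertices, their number does not depend on the
inputs, and further leaves at $t_0$ bring it to $n$. The network is planar, with hop diameter at most
$8qk+2\le D$. Give every new vertex the least position of a neighbour. Then (S1) and (S2) hold, and the
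proof ends as before.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

\begin{named}{Multiway Cut Theorem}
Fix $q\ge2$. Let $G$ be a planar network with a known embedding, hop diameter $D$, $q$ terminals and
capacities in $\{0,\dots,n^{O(1)}\}$. The deterministic algorithm \Multi{} takes $O(D^q\log^{q+1}n)$
rounds, and every vertex learns the value of a minimum multiway cut and its own colour in an optimal
colouring.
\end{named}

In this section $T$ is a breadth-first tree rooted at $t_0$.

\subsection{The decomposition}

\begin{named}{Tour Decomposition Lemma}
In $O(D\log^2n)$ rounds, a deterministic algorithm gives the faces distinct names of $O(\log n)$ bits,
known to the tails of their darts, and builds a rooted tree of \emph{pieces} of height $O(\log n)$ in
which every piece has at most $16$ children. A piece $X$ has an edge set $E_X$, a set $B_X$ of faces, a
connected subgraph $G_X$ of $G$ and a \emph{leader} in $G_X$, such that:
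\begin{enumerate}[(T1)]
\item the root has $E_X=E$, the edge sets of the children of $X$ partition $E_X$, and a leaf has at most
  one edge, which is incident to its leader;
\item $B_X$ has size $O(D\log n)$, is known to the leader, and contains every face that has an edge in
  $E_X$ and an edge outside $E_X$;
\item $G_X$ has diameter $O(D\log n)$ and contains the leaders of the children of $X$, its vertices know
  a breadth-first tree of it, and every edge lies in $G_X$ for at most two pieces of each depth.
\end{enumerate}
\end{named}

\begin{proof}
\emph{The tour.} We use the classical walk around a spanning tree, as in~\cite{T84}. The successor of a
dart $d$ is $\sigma(\rev d)$ if its edge is in $T$, and $\sigma(d)$ otherwise. This tour meets every dart
once. Number the darts $1,\dots,2m$ along it, from a dart with tail $t_0$, and identify darts with their
numbers. The darts whose tails lie in the subtree below a vertex are consecutive, so the numbers take
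one convergecast and one broadcast. The two darts of an edge outside $T$ form a \emph{chord}.
Contracting $T$ turns these edges into loops of a plane graph with one vertex, whose rotation is the
order of the tour. So no two chords $\{a,b\}$ and $\{a',b'\}$ \emph{cross}, that is, satisfy $a<a'<b<b'$.
Modulo $2m$,
\begin{equation}\label{eq:phi}
  \phi(p)=p+1\ \text{ for a dart $p$ of $T$},\qquad \phi(p)=\rev(p)+1\ \text{ otherwise}.
\end{equation}
For an interval $I$ of darts, the darts of $T$ in $I$ form a walk. The tails of all darts of $I$ span a
subtree $T_I$ of $T$, of diameter at most $2D$, and every edge of $T_I$ has a dart in $I$. An edge of $T$
with exactly one dart in $I$ lies on the tree path between the ends of the walk, so there are at most
$2D$ such edges.

\emph{Names.} A chord $\{a,b\}$ \emph{covers} $p$ if $a<p\le b$. The name of $p$ is the shortest chord
that covers it, or $\emptyset$ if there is none. This name is invariant under $\phi$. Indeed, for a dart
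$p$ of $T$, the same chords cover $p$ and $\phi(p)$. For a chord with $a<b$, both $b$ and $\phi(b)=a+1$
have the name $\{a,b\}$, and both $a$ and $\phi(a)$ are covered by exactly the chords $\{a',b'\}$ with
$a'<a$ and $b<b'$. All $m-n+2$ possible names occur, so distinct faces have distinct names.

To compute the names, halve the interval $\{1,\dots,2m\}$ recursively, and let the vertices of $T_I$
know the shortest chord that covers all of $I$. A chord that covers a half of $I$ but not all of $I$ has
an end in $I$, so one aggregation over $T_I$ serves both halves. On each level an edge lies in at most two
of these trees. This takes $O(D\log n)$ rounds in total.

\emph{Pieces.} Let $H$ be the graph on $\{1,\dots,2m\}$ whose edges are the chords and the pairs
$\{p,p+1\}$ with $p<2m$. Its degrees are at most $3$ and its edges do not cross. Every piece is a set $X$
of darts with $H[X]$ connected. The root contains all darts, and the leaves are single darts.

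Let $s:=|X|\ge2$, and divide $X$ into its first $\lfloor s/2\rfloor$ darts and the rest. Call an edge of
$H[X]$ between these halves \emph{central}. There is at least one, and the central edges are nested. The
\emph{width} of an edge is the number of darts of $X$ between its ends, the ends included. Let $e$ be the
narrowest central edge of width above $s/2$, and $e'$ the widest of width at most $s/2$, as far as they
exist. Let $Z$ be the set of their ends. The children of $X$ are the single darts of $Z$ and the
components of $H[X]-Z$. Every component has a neighbour in $Z$, so there are at most $4+12$ children.

A component $Y$ lies strictly inside or strictly outside each of $e$ and $e'$, since edges do not cross.
If it lies outside $e$ or inside $e'$, then $|Y|\le s/2$. Otherwise it contains no central edge, because
a central edge encloses $e$ or is enclosed by $e'$. Then $Y$ lies in one half and misses a dart of $Z$
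there, so again $|Y|\le s/2$. Hence the height is $O(\log n)$. An edge of $H$ that leaves a piece has an
end in the set $Z$ of an ancestor. So $O(\log n)$ edges leave a piece, and it consists of $O(\log n)$
maximal intervals.

\emph{Properties.} Let $E_X$ consist of the edges whose smaller dart is in $X$, and let the leader be
the tail of the first dart of $X$. This gives (T1). Let $G_X$ consist of the trees $T_I$ of the maximal
intervals $I$ of $X$ and the edges of the chords within $X$. It is connected since $H[X]$ is. Its
vertices are covered by $O(\log n)$ subtrees of diameter at most $2D$, so its diameter is $O(D\log n)$.
It contains $G_Y$ for every child $Y$, and each of its edges has a dart in $X$. This gives (T3).

Call an edge \emph{special} if exactly one of its darts is in $X$, or if one of its darts is the last of
a maximal interval of $X$. Edges of the first kind are $O(\log n)$ chords and at most $2D$ edges of $T$
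per interval, so $O(D\log n)$ edges are special. Let $B_X$ be the set of their faces. Consider a face
$f\notin B_X$. If a dart $p$ of $f$ lies in $X$, then so does $\rev(p)$, and by~\eqref{eq:phi} so does
$\phi(p)$. Hence $X$ contains both darts of all edges of $f$, or no dart of any of them. This gives (T2).

\emph{Rounds.} Suppose that the vertices of $G_X$ know the intervals of $X$. They build a breadth-first
tree of $G_X$, compute widths locally, and find $e$ and $e'$ by aggregation. A bitwise \textsc{or} of
$O(\log^2n)$ bits tells them which maximal intervals of $X\setminus Z$ are joined by a chord, and so they
know the children. The leader collects $B_X$ by pipelining. All pieces of one depth do this together in
$O(D\log n)$ rounds.
\end{proof}

\subsection{Signatures and fragments}

A \emph{vector} is a map $y$ from darts to $\Z_q$ with $y(\rev d)=-y(d)$. Its cost $c(y)$ is the capacity
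of the edges on which it is nonzero, so $c(y+y')\le c(y)+c(y')$. Let $\partial y(f)$ be the sum of $y$ on
the face $f$, and let $\pi_i(y)$ be its sum on the path of $T$ from $t_0$ to $t_i$. The \emph{signature}
of $y$ is $(\partial y,\pi_1(y),\dots,\pi_{q-1}(y))$; it is additive in $y$. The \emph{target} is the
signature $(0,1,2,\dots,q-1)$. By (F1), the vectors with the target signature are exactly the vectors
$y(u\to v)=\chi(v)-\chi(u)$ of colourings $\chi$, with the same cost. So their least cost is $\lambda$.

For the analysis, fix an optimal colouring with the fewest cut edges. Let $C$ be the set of these edges
and $y^*$ its vector. For a face $f$, let $\deg f$ be the number of its darts that belong to edges of
$C$. A face is \emph{inner} to an edge set $S$ if all its edges are in $S$, and
\[
  \ex(S):=\sum_{f\text{ inner to }S}\max\{\deg f-2,\,0\}.
\]
We call $S$ \emph{light} if $\ex(S)\le q-2$. Say that two edges of $C\cap S$ are adjacent if they lie on
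a common face that is inner to $S$. The \emph{fragments} of $S$ are the connected classes of $C\cap S$
under this relation. The signature of a fragment is that of $y^*$ restricted to it.

A face that is inner to a subset of $S$ is inner to $S$. So if a light set $S$ is partitioned into sets
$S_i$, then every $S_i$ is light, and every fragment of $S$ is a disjoint union of fragments of the
$S_i$.

A \emph{key} of a piece $X$ is a signature whose first component is nonzero on at most $q$ faces, all of
them in $B_X$. By (T2), a piece has $O((D\log n)^q)$ keys, and a key has $O(\log n)$ bits.

\begin{named}{Fragment Lemma}\leavevmode
\begin{enumerate}[(a)]
\item Let $S$ be $E_X$ or $E\setminus E_X$ for a piece $X$. If $S$ is light, then the signature of every
  fragment of $S$ is a key of $X$.
\item There is a piece $X$, not a leaf, such that $E\setminus E_X$ is light and $E_Y$ is light for every
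  child $Y$ of $X$.
\end{enumerate}
\end{named}

\begin{proof}
(a) Let $\Phi$ be a fragment and $y$ the restriction of $y^*$ to it. If $f$ is inner to $S$, then $\Phi$
contains all edges of $C$ on $f$ or none, so $\partial y(f)=0$. A face with an edge in $\Phi$ that is not
inner to $S$ lies in $B_X$, by (T2). Let $\beta$ be the number of darts of $\Phi$ on such faces. It
remains to show that $\beta\le q$.

Let $F$ be the set of inner faces with an edge in $\Phi$. Take the dual edges of $\Phi$, and give each of
their $\beta$ ends outside $F$ a node of its own. By the definition of a fragment this graph is
connected, so $|\Phi|\ge|F|+\beta-1$. Counting ends gives $2|\Phi|=\beta+\sum_{f\in F}\deg f$. Hence
\[
  \beta\le2+\sum_{f\in F}(\deg f-2)\le2+\ex(S)\le q .
\]

(b) Every component of $G-C$ has one colour. If it had no terminal, it could take the colour of a
neighbouring component, and the set of cut edges would become a proper subset of $C$. So $G-C$ has
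exactly $q$ components. Let $\nu$ be the number of faces with $\deg f>0$. By (F2) and Euler's formula,
$\nu-|C|+q\ge2$. No face has $\deg f=1$, since $\partial y^*=0$. Therefore
\[
  \ex(E)=2|C|-2\nu\le2q-4 .
\]
Start at the root, and move to a child whose edge set is not light for as long as there is one. Every
face has at least two edges, so the edge set of a leaf is light, and we stop at a piece $X$ that is not a
leaf. If $X$ is the root, then $E\setminus E_X$ is empty. Otherwise $\ex(E_X)\ge q-1$. No face is inner
to both $E_X$ and its complement, so $\ex(E\setminus E_X)\le q-3$.
\end{proof}

\subsection{The algorithm}

A \emph{table} for a piece $X$ assigns values in $\{0,\dots,c(E)\}$ to some keys of $X$. A \emph{sum} from
given tables is a finite list of their entries, with repetitions allowed. Its signature is the sum of
the keys, and its value is the sum of the values. To \emph{merge} tables for $X$ is to give every key of
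$X$ the least value of a sum with this signature, provided that there is one of value at most $c(E)$. No
entry is needed more than $q-1$ times, so this is a finite local computation.

Every piece $X$ gets a table $\In_X$ that describes $E_X$ and a table $\Out_X$ that describes
$E\setminus E_X$ (Algorithm~\ref{alg:multi}). The algorithm does not know which sets are light. It
treats all of them alike, which can make a value too large but never too small.

\begin{algorithm}[ht]
\caption{\Multi{}: a minimum multiway cut from tables of fragments}\label{alg:multi}
\begin{algorithmic}[1]
\Require embedded planar network $G$, capacities $c$, terminals $t_0,\dots,t_{q-1}$
\Ensure every vertex learns $\lambda$ and its colour in an optimal colouring
\State Build $T$ and the pieces; compute $c(E)$; tell every edge of $T$ the terminals below it
\For{every leaf $X$}
  \State $\In_X\gets$ the keys that are signatures of vectors $y$ supported on $E_X$, each with the least $c(y)$
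\EndFor
\For{every other piece $X$, from the deepest level upwards}
  \State $\In_X\gets$ the merge for $X$ of the tables $\In_Y$ of its children
\EndFor
\State The table $\Out$ of the root is empty
\For{every piece $X$ that is not a leaf, from the root downwards}
  \State for every child $Y$: $\Out_Y\gets$ the merge for $Y$ of $\Out_X$ and the $\In_{Y'}$ of the other children
  \State $\lambda_X\gets$ the least value of a sum with the target signature from $\Out_X$ and all $\In_Y$, or $\infty$
\EndFor
\State Report $\min_X\lambda_X$, and trace a sum that attains it back to the edges
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the Multiway Cut Theorem]
\emph{Soundness.} Every entry has a \emph{witness}: a vector whose signature is the key and whose cost is
at most the value. At a leaf this holds by definition. For a merged entry we add up the witnesses of the
sum that gave its value. In the same way, a finite $\lambda_X$ yields a vector with the target signature
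and cost at most $\lambda_X$. So $\lambda_X\ge\lambda$ for every $X$.

\emph{Completeness.} We claim that a table that describes a light set $S$ contains the signature of every
fragment $\Phi$ of $S$, with a value of at most $c(\Phi)$. By part~(a) of the Fragment Lemma this
signature is a key, which settles the tables $\In_X$ of the leaves. The table $\Out$ of the root
describes the empty set. Every other table is merged from earlier tables whose sets partition $S$. These
sets are light, and $\Phi$ is a disjoint union of fragments of theirs. By induction, the entries of these
fragments form a sum with the signature of $\Phi$ and value at most $c(\Phi)\le c(E)$. This proves the
claim.

Now let $X$ be the piece of part~(b). The light sets $E\setminus E_X$ and $E_Y$, for the children $Y$,
partition $E$. So their fragments partition $C$, and the entries of these fragments form a sum with the
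signature of $y^*$ and value at most $c(C)$. Hence $\lambda_X=\lambda$.

\emph{Rounds.} The leader of $X$ computes $\In_X$, $\lambda_X$ and the tables $\Out_Y$ of the children.
For this it exchanges $B_Y$, $\In_Y$ and $\Out_Y$ with at most $16$ other leaders. These are
$O((D\log n)^q)$ messages, which we pipeline over the breadth-first tree of $G_X$. By (T3), all pieces of
one depth together take $O((D\log n)^q)$ rounds, and there are $O(\log n)$ depths. Line~1 and the final
minimum take $O(D\log^2n)$ rounds.

\emph{The colouring.} Every leader stores, for each entry that it has merged, the sum that gave the
value. One piece with $\lambda_X=\lambda$ is chosen, and its sum is written as one coefficient in $\Z_q$
per table entry. We now go through the merges in reverse order. The coefficients of a merged table are
sent to the leader that computed it. This leader substitutes the stored sums and adds the result to the
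coefficients of the tables that it had merged. The linear combination of the witnesses with these
coefficients never changes. It is a vector $y$ with the target signature and cost $\lambda$. In the end
only the tables $\In_X$ of leaves have coefficients, so one end of every edge knows $y$ on that edge.
This takes as many rounds as the forward pass. Adding up $y$ along $T$ from $t_0$ gives every vertex its
colour in $O(D)$ more rounds.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{itemize}
\item For $D>n^{1/(q+1)}$ our bounds do not meet. Does multiway cut take $\Ot(n^{q/(q+1)}+D)$ rounds on
  all planar networks?
\item The two values that the lower bound tells apart differ by a factor $1+1/\mathrm{poly}(n)$. For
  fixed $q$ and $\varepsilon>0$, can a $(1+\varepsilon)$-approximation be found in $\Ot(D)$ rounds?
\item The terminals of our networks are spread over several faces. How does the exponent depend on the
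  number of faces needed to cover them?
\item \Multi{} merges tables by exhaustive search. Can the same number of rounds be reached with
  polynomial local computation?
\end{itemize}

\section*{Use of AI}

An AI system found the proofs and wrote this text. Neither has been refereed.

\begin{thebibliography}{99}\small
\bibitem{ACK20} A.~Abboud, V.~Cohen-Addad, P.~N. Klein. New hardness results for planar graph problems
in P and an algorithm for sparsest cut. STOC 2020. arXiv:2007.02377.
\bibitem{AD16} A.~Abboud, S.~Dahlgaard. Popular conjectures as a barrier for dynamic planar graph
algorithms. FOCS 2016.
\bibitem{ADPW25} Y.~Abd-Elhaleem, M.~Dory, M.~Parter, O.~Weimann. Distributed maximum flow in planar
graphs. PODC 2025.
\bibitem{C17} \'E.~Colin de Verdi\`ere. Multicuts in planar and bounded-genus graphs with bounded number
of terminals. Algorithmica 78, 2017. arXiv:1502.00911.
\bibitem{DJPSY94} E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, M.~Yannakakis. The
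complexity of multiterminal cuts. SIAM J. Comput. 23, 1994.
\bibitem{DHK12} A.~Das Sarma, S.~Holzer, L.~Kor, A.~Korman, D.~Nanongkai, G.~Pandurangan, D.~Peleg,
R.~Wattenhofer. Distributed verification and hardness of distributed approximation. SIAM J. Comput. 41,
2012.
\bibitem{EN11} J.~Erickson, A.~Nayyeri. Minimum cuts and shortest non-separating cycles via homology
covers. SODA 2011.
\bibitem{GPPR04} C.~Gavoille, D.~Peleg, S.~P\'erennes, R.~Raz. Distance labeling in graphs.
J. Algorithms 53, 2004.
\bibitem{GH16} M.~Ghaffari, B.~Haeupler. Distributed algorithms for planar networks I: planar embedding.
PODC 2016.
\bibitem{KS92} B.~Kalyanasundaram, G.~Schnitger. The probabilistic communication complexity of set
intersection. SIAM J. Discrete Math. 5, 1992.
\bibitem{KM12} P.~N. Klein, D.~Marx. Solving planar $k$-terminal cut in $O(n^{c\sqrt k})$ time.
ICALP 2012.
\bibitem{LTY26} H.~Le, H.~Tierno, S.~Yang. Planar embedding of Okamura--Seymour quasimetrics in
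polynomial time with an application to distributed SSSP. arXiv:2606.31192, 2026.
\bibitem{LP19} J.~Li, M.~Parter. Planar diameter via metric compression. STOC 2019. arXiv:1912.11491.
\bibitem{M12} D.~Marx. A tight lower bound for planar multiway cut with fixed number of terminals.
ICALP 2012.
\bibitem{PR00} D.~Peleg, V.~Rubinovich. A near-tight lower bound on the time complexity of distributed
minimum-weight spanning tree construction. SIAM J. Comput. 30, 2000.
\bibitem{R92} A.~A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci.
106, 1992.
\bibitem{R83} J.~H. Reif. Minimum $s$-$t$ cut of a planar undirected network in $O(n\log^2(n))$ time.
SIAM J. Comput. 12, 1983.
\bibitem{S26} S.~Senge. Exact shortest paths and maximum flow in planar networks in the CONGEST model.
arXiv:2611.02256, 2026.
\bibitem{S26b} S.~Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
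\bibitem{T84} G.~Tur\'an. On the succinct representation of graphs. Discrete Appl. Math. 8, 1984.
\end{thebibliography}

\end{document}
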